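\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\one}{{\bf 1}}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\poly}{poly}

\title{Tight Limits on Sketching and Pre-conditioning\\ for Attention Kernel Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
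Let $A\in\R^{n\times d}$ with $d\gg n$. A linear system in $AA^\top$ can be solved to error $\epsilon$ from a sketch of dimension $O(n)$ and logarithmically many passes over $A$. For the attention kernel $\exp(AA^\top)$, Song, Yin and Zhang use a sketch of dimension $\wt O(n\kappa^2/\epsilon^2)$, where $\kappa^2$ bounds the condition number of the kernel. We determine how far this can be improved. The optimal dimension of an oblivious sketch is $\wt\Theta(\kappa^2/\epsilon^2)$, whatever is done with the sketch afterwards. Preconditioned iteration does not lead to high accuracy. Suppose the sketch is followed by adaptive passes that evaluate quadratic forms on the columns of $A$ at total cost $t\cdot nd$. Then the optimal dimension is $\wt\Theta(\kappa^2/(\epsilon^2t))$, up to an additive $\wt O(n)$, for all $1\le t\lesssim n/\log n$. So the error decays like $t^{-1/2}$, while for $AA^\top$ it decays exponentially. Even if a small constant times $n^2$ arbitrary linear measurements of $AA^\top$ are free, dimension $\Omega(\kappa/\epsilon)-n$ is necessary, and this is also tight. For the norm-constrained problem with parameter $K$, the optimal dimension is $\wt\Theta(K/\epsilon^2)$. The lower bounds are unconditional and hold for randomized algorithms.
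\end{abstract}

\section{Introduction}

A random sketch can serve a regression problem in two ways. One can solve the sketched problem, in which case the sketch dimension grows polynomially in $1/\epsilon$. Or one can turn a coarse sketch into a preconditioner and iterate on the original data, which costs only a factor $\log(1/\epsilon)$ \cite{rt08,cw13}. The second approach is what makes sketching useful at high precision.

Song, Yin and Zhang \cite{syz} studied regression against two proxies for the attention matrix. For powers of a Gram matrix they obtain the logarithmic dependence on $1/\epsilon$. For the entrywise exponential of a Gram matrix, their sketch dimension is polynomial in $1/\epsilon$ and in the condition number. We ask whether this difference is inherent. Their two guarantees for the second proxy are as follows.

\begin{definition}[Attention Kernel Regression, \cite{syz}]\label{def:problem}
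Let $A\in\R^{n\times d}$ have rows of norm at most $1$, let $b\in\R^n$ and let $\epsilon\in(0,0.1)$. Put $B:=AA^\top$ and $G:=\exp(B)$, where $\exp$ acts entrywise.
\begin{itemize}
\item In the \emph{conditioned problem} we are given $\kappa$ with $\lambda_{\max}(G)\le\kappa^2\lambda_{\min}(G)$, and must find $x$ with $\|Gx-b\|_2\le\epsilon\|b\|_2$.
\item In the \emph{norm-constrained problem} we are given $K\ge1$, and must find $x$ with
\[
\|Gx-b\|_2\le\epsilon\|b\|_2+(1+\sqrt\epsilon)\OPT_K(b),\qquad \OPT_K(b):=\min_{\|z\|_2\le (K/n)\|b\|_2}\|Gz-b\|_2 .
\]
\end{itemize}
\end{definition}

A preconditioned solver returns to the data to compute products $Bv$. We allow a much larger class of operations.

\begin{definition}[Pass]\label{def:pass}
A \emph{circuit} starts from $n$ variables, which are values of degree one. Each instruction forms either $\alpha u+\alpha' v$, for real constants $\alpha,\alpha'$ and earlier values $u,v$ of equal degree, or the product of two earlier values of degree one. Its \emph{size} is the number of instructions. A \emph{pass} runs a circuit on every column of $A$ and returns, for each value of degree two, its exact sum over the columns.
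\end{definition}

A pass of size $N$ takes $O(Nd)$ time. An entry of $B$ has size $1$, and a product $Bv$ has size at most $2n$. Sparse, hierarchical and Fourier-type transforms of the columns are available at their usual cost. Size $n(n+1)/2$ yields all of $B$. Every number returned is a linear function of $B$, so we also consider a model that charges only for the number of such functions.

\begin{definition}[Algorithms]\label{def:model}
An algorithm of \emph{sketch dimension} $m$ draws $S\in\R^{d\times m}$ from any distribution, which may depend on $b$ but not on $A$, and reads $AS$. An \emph{$(m,t)$-pass algorithm} then makes adaptive passes of total size at most $nt$, where $t\ge0$ is an integer. An \emph{$(m,N)$-measurement algorithm} instead asks adaptively for at most $N$ numbers $\langle F,B\rangle$, with arbitrary $F\in\R^{n\times n}$. All other computation is free.
\end{definition}

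Sketch-and-precondition solves $Bx=b$ with $m=O(n)$ and $t=O(\log(\kappa(A)/\epsilon))$, where $\kappa(A)$ is the condition number of $A$. The two kernel algorithms of \cite{syz} have $t=0$, because their tensor sketches read each row only through oblivious linear maps.

\subsection{Our Result}

Our main result is the trade-off between sketch dimension and pass cost. The lower bounds for the conditioned problem assume $\kappa^2\ge Cn$ for a constant $C$. This is nearly the whole range, since $\kappa^2\ge n/e$ always holds \cite{syz}.

\begin{theorem}[Informal Version of Theorems~\ref{thm:lower}(a) and~\ref{thm:upper}(a)]\label{thm:informal_pass}
For $0\le t\lesssim n/\log n$, the least $m$ for which an $(m,t)$-pass algorithm solves the conditioned problem satisfies
\[
m+n=\wt\Theta\Big(n+\frac{\kappa^2}{\epsilon^2(t+1)}\Big).
\]
\end{theorem}

For $t=0$, the bound $\wt O(n\kappa^2/\epsilon^2)$ of \cite[Theorem 1.6]{syz} can therefore be improved by a factor $n$ and no further. For $t>0$, no algorithm has both $t\le n^{1-\Omega(1)}$ and $m\le\poly(n,\log d)\cdot(\kappa/\epsilon)^{2-\Omega(1)}$. A polylogarithmic dependence on $1/\epsilon$ requires passes that cost, within a factor $O(\log n)$, as much as forming $B$ entry by entry.

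Cheaper arithmetic would not remove the polynomial dependence. It would give exactly a square root.

\begin{theorem}[Informal Version of Theorems~\ref{thm:lower}(b) and~\ref{thm:upper}(b)]
An $(m,N)$-measurement algorithm solves the conditioned problem with $N=O(n\log(\kappa/\epsilon))$ and $m=\wt O(n+\kappa/\epsilon)$. Every such algorithm with $N\lesssim n^2$ has $m+n=\Omega(\kappa/\epsilon)$.
\end{theorem}

For the norm-constrained problem, \cite[Theorem 1.7]{syz} gives $m=\wt O(\min\{K\beta/\epsilon^2,K^2/\epsilon^3\})$, where $\beta$ bounds the ranks of the row-wise tensor powers of $A$. The parameter $\beta$ turns out to be unnecessary.

\begin{theorem}[Informal Version of Corollary~\ref{cor:K} and Theorem~\ref{thm:upper}(a)]
With no passes, the optimal sketch dimension for the norm-constrained problem is $\wt\Theta(K/\epsilon^2)$. The lower bound holds already for $\beta=O(1)$.
\end{theorem}

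\subsection{Related Work}

\paragraph{Kernel Sketching.}
The algorithms of \cite{syz} rest on the spectral approximations of \cite{akk20,swyz21}. Two obstructions are noted in \cite{syz}. One concerns analyses that use only a spectral guarantee, and the other concerns outputs confined to a subspace fixed in advance. Neither applies to an arbitrary use of the sketch. The closest other work is that of Kacham and Woodruff \cite{kw22} on ridge regression with $d\gg n$. They combine fresh sketches, a coarse subspace embedding and approximate matrix multiplication, as our algorithm does. Their lower bound concerns the ridge objective, one particular estimator and non-dilating sketches. We know of no earlier lower bound for kernel regression that allows both a sketch and later adaptive access.

\paragraph{Preconditioning and Variance Reduction.}
Avron, Clarkson and Woodruff \cite{acw17} precondition kernel ridge regression by random features and converge linearly. They multiply by the exact kernel matrix, and our results show that this step has no cheap substitute in our models. Our algorithm uses the randomized range finder of \cite{hmt11} to treat a dominant subspace exactly, and samples the rest. This is the idea behind Hutch++ \cite{mmmw21}.

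\paragraph{Query Lower Bounds.}
Matrix-vector lower bounds for linear systems appear in \cite{bhsw20,dem26}. There the difficulty is ill-conditioning, which a preconditioner removes. Hiding a Wishart matrix from an adaptive algorithm is a technique of \cite{bhsw20}. The restriction of its density to an affine slice is also used in \cite{dorn26} for gradient-free optimization. Our treatment of circuits is a counting argument in the tradition of matrix rigidity \cite{v77} and sign-rank \cite{afr85}.

\paragraph{Roadmap.}
Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:tech} explains the ideas. Section~\ref{sec:main} contains the algorithm and the formal statements, and Section~\ref{sec:conclusion} discusses their scope. All proofs are in the appendix.

\section{Preliminary}\label{sec:prelim}

We write $[n]=\{1,\dots,n\}$, $e_i$ for a standard basis vector and $\one$ for an all-ones vector. The $i$-th row of $A$ is $a_i$, and the $i$-th row of another matrix $Y$ is $Y_i$. Both are viewed as column vectors. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\langle X,Y\rangle=\tr(X^\top Y)$. For $M\succeq0$ we put $\|x\|_M^2=x^\top Mx$. The entrywise product is $X\circ Y$ and the entrywise power is $X^{\circ l}$. An empty entrywise product equals $\one\one^\top$. Scalar functions act entrywise on matrices. The orthogonal projection onto a subspace $\cN$ is $\mathsf P_{\cN}$.

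The notation $\wt O$, $\wt\Theta$ hides powers of $\log(nK/\epsilon)$, with $K=\kappa^2$ in the conditioned problem. A hypothesis $a\lesssim b$ means $a\le cb$ for a small absolute constant $c$. Arithmetic is exact, and all decision rules are Borel.

\section{Technique Overview}\label{sec:tech}

Section~\ref{sub:instance} describes the hard input. Sections~\ref{sub:pass} and~\ref{sub:meas} treat the two lower bounds, and Section~\ref{sub:alg} treats the algorithm.

\subsection{The Hard Instance}\label{sub:instance}

A good preconditioner for $G$ is easy to build. The difficulty is to evaluate a residual. A change $\Delta$ in $B$ moves $Bx$ by $\Delta x$, which one product detects. It moves $Gx$ by about $(G\circ\Delta)x$, in which each row of $\Delta$ is tested against a different vector.

We place the rows of $A$ in $2h=\Theta(n)$ small groups. Each group is a finite-difference stencil of order $p\in\{1,2\}$ along a hidden Gaussian direction in $\R^D$, where $D=\Theta(m+n)$. Half of the groups have a small step $\sigma$, so that $\kappa^2\approx n/\sigma^{2p}$, and $b$ is supported on them. A valid output must then predict $(W\circ Y^{\circ p})\nu$ to accuracy $\epsilon\sigma^p\sqrt h$. Here $W$ is a matrix that we design, $\nu$ is close to $\one$, and $Y$ holds the inner products between the two halves. The sketch leaves each entry of $Y$ uncertain at scale $D^{-1/2}$.

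\subsection{Lower Bound for Passes}\label{sub:pass}

Take $p=1$. We let $W$ be a constant plus $\Theta(k^{-1/2})$ times a sign matrix with $k$ distinct columns. Circuits of size $nt$ determine, up to small error, only $\exp(O(nt\log n))$ subspaces of measurements. With $k\approx t\log n$ and random signs, each such subspace is far from half of the $h$ functionals to be predicted. The Wishart density is spread out along every unmeasured line. The prediction error is therefore $\Omega(h/\sqrt{kD})$, which gives $kD=\Omega(\kappa^2/\epsilon^2)$.

\subsection{Lower Bound for Arbitrary Measurements}\label{sub:meas}

Unrestricted measurements can read those $h$ functionals, so we take $p=2$. The quantities to be predicted are now quadratic in $Y$. We first show that their gradients have large unmeasured components. We then reveal all but a small fraction of the hidden columns. This nearly determines the gradients and leaves enough randomness to repeat the previous argument.

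\subsection{The Matching Algorithm}\label{sub:alg}

We run preconditioned refinement with unbiased estimates of the residual. Their covariance is at most about $\|x\|_G^2\,G/m$ in the semidefinite order. A bound of this form survives the iteration, and it saves a factor $n$ over a bound that is uniform in $x$. The leading term of the variance is governed by the spectral norm of one $d\times d$ matrix of small trace. Removing $t$ of its directions saves a factor $t$. With $n$ free measurements the leading term cancels, and the variance becomes of order $m^{-2}$.

\section{Main Result}\label{sec:main}

\begin{algorithm}[!ht]
\caption{Refinement with sketched residuals. Dimensions are set in Appendix~\ref{sec:upper}.}\label{alg:main}
\begin{algorithmic}[1]
\Procedure{SketchedRefinement}{$A,b,K,\epsilon,t$}
\State $\lambda\gets\epsilon n/(4K)$, \ $\eta\gets10^{-5}\epsilon^2/K$, \ $k_*\gets\lceil\log_4(1/\eta)\rceil$, \ $x\gets0$
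\State $q\gets$ the least integer $q\ge3$ with $2n/(q+1)!\le\epsilon\lambda/40$
\State Read $AS_0$ and $AS_{k,s}$ for $k\in[k_*]$, $s\in[q]$ \Comment{independent sketches}
\State $P\gets\lambda I+\sum_{l=0}^q(AS_0S_0^\top A^\top)^{\circ l}/l!$
\For{$k=1\to k_*$}
\State $V\gets\diag(x)P^{1/2}\Omega$ for a fresh Gaussian matrix $\Omega$ \Comment{$V=0$ if $t$ is small}
\State Obtain $BV$ from one pass, and set $T\gets BV(V^\top BV)^\dagger V^\top$
\State $\wh B_s\gets BV(V^\top BV)^\dagger(BV)^\top+(I-T)AS_{k,s}S_{k,s}^\top A^\top(I-T)^\top$ for $s\in[q]$
\State $y\gets\sum_{l=0}^q(\wh B_1\circ\cdots\circ\wh B_l)x/l!$\label{line:y}
\State $x\gets x+P^{-1}(b-\lambda x-y)$
\EndFor
\State \Return $x$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Main Result for Lower Bounds]\label{thm:lower}
There is an absolute constant $C$ with the following property. Let $n\ge C$, $\kappa^2\ge Cn$, $\epsilon\in(0,0.1)$ and $d\ge C(m+n)$. Suppose an algorithm solves the conditioned problem with probability at least $1/2$ on every input.
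\begin{enumerate}
\item[(a)] If it is an $(m,t)$-pass algorithm with $t\le n/(C\log n)$, then
\[
(m+n)(1+t\log n)\ge\frac{\kappa^2}{C\epsilon^2}.
\]
\item[(b)] If it is an $(m,N)$-measurement algorithm with $N\le n^2/C$, then $m+n\ge\kappa/(C\epsilon)$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:K}
There is an absolute constant $C'$ with the following property. Let $n,K\ge C'$ and $d\ge C'(m+1)$. Every $(m,0)$-pass algorithm that solves the norm-constrained problem with probability at least $1/2$ has $m\ge K/(C'\epsilon^2)$. This holds even if $\OPT_K(b)=0$ and $A$ has at most $C'$ distinct rows.
\end{corollary}

\begin{theorem}[Main Result for Upper Bounds]\label{thm:upper}
The norm-constrained problem is solved with probability at least $2/3$
\begin{enumerate}
\item[(a)] for each $0\le t\le n$, by an $(m,t)$-pass algorithm (Algorithm~\ref{alg:main}) with
\[
m=\wt O\Big(\min\Big\{n,\frac K\epsilon\Big\}+\frac{\sqrt K}{\epsilon}+\frac{K}{\epsilon^2(t+1)}\Big),
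\]
whose total running time is $\wt O(nd(t+1)+n^2m+n^3)$;
\item[(b)] by an $(m,N)$-measurement algorithm with $N=O(n\log(K/\epsilon))$ and $m=\wt O(\min\{n,K/\epsilon\}+\sqrt K/\epsilon)$.
\end{enumerate}
With $K=\kappa^2$ these algorithms solve the conditioned problem, and the bound in (a) is $\wt O(n+\kappa^2/(\epsilon^2(t+1)))$.
\end{theorem}

The lower bounds are proved in Appendix~\ref{sec:lower} and the upper bounds in Appendix~\ref{sec:upper}.

\section{Conclusion}\label{sec:conclusion}

The two proxies of \cite{syz} respond to preconditioning in different ways. For a Gram matrix, each pass reduces the error by a constant factor. For the attention kernel, passes of cost $t\cdot nd$ reduce it by only about $\sqrt t$. We have determined the sketch dimension for both kernel guarantees of \cite{syz}, up to logarithmic factors.

The lower bounds concern the models of Definition~\ref{def:model}, and are not time lower bounds for general algorithms. Fast rectangular matrix multiplication mixes columns and returns all of $B$, so it lies outside both models. Passes that compute non-quadratic functions of a column are not covered either. It remains open to close the logarithmic gaps, and to find the trade-off when the sketch is too small to supply a preconditioner.

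\appendix
\section*{Appendix}

\paragraph{Roadmap.}
Appendix~\ref{sec:facts} lists the standard facts we use. Appendix~\ref{sec:instance} builds the hard instance. Appendix~\ref{sec:hidden} bounds what an algorithm can learn about it. Appendix~\ref{sec:lower} proves the lower bounds, and Appendix~\ref{sec:upper} analyzes the algorithm.

\section{Preliminary}\label{sec:facts}

\begin{fact}[Schur product theorem]\label{fac:schur}
If $X\succeq0$ and $Y\preceq Y'$, then $X\circ Y\preceq X\circ Y'$. Hence $0\preceq Y\preceq Y'$ implies $\psi(Y)\preceq\psi(Y')$ for every entire function $\psi$ with nonnegative Taylor coefficients.
\end{fact}

\begin{fact}[Wishart matrices]\label{fac:wishart}
Let $L\ge8h$, let $Z\in\R^{2h\times L}$ be standard Gaussian, and let $X=ZZ^\top/L$. On the positive definite cone, $X$ has density proportional to $\det(X)^{(L-2h-1)/2}e^{-L\tr(X)/2}$. By \cite[Corollary 5.35]{v12}, $\|X-I\|\le9\sqrt{h/L}$ with probability at least $1-2e^{-h}$.
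\end{fact}

\begin{fact}[Sign patterns, {\cite[Theorem 6.2.1]{m02}}]\label{fac:warren}
For $u\ge v\ge2$, any $u$ real polynomials of degree at most $g$ in $v$ variables have at most $(50gu/v)^v$ sign patterns in $\{-,0,+\}^u$.
\end{fact}

\begin{fact}[Theorem 1 and Section 2.1 of \cite{cnw16}]\label{fac:amm}
Let $r\ge1$ and $\gamma,\delta\in(0,1/2)$. Let $S$ be a normalized Gaussian matrix with $O(\gamma^{-2}(r+\log(1/\delta)))$ columns, or a sparse embedding with $O(\gamma^{-2}r\log(r/\delta))$ columns and $O(\gamma^{-1}\log(r/\delta))$ nonzeros per row. For every fixed $F$, with probability at least $1-\delta$,
\[
\|FSS^\top F^\top-FF^\top\|\le\gamma(\|F\|^2+\|F\|_F^2/r).
\]
\end{fact}

\begin{fact}[CountSketch]\label{fac:cs}
Let each row of $S\in\R^{d\times m_0}$ independently contain one random sign in a uniformly random position. Then $\E SS^\top=I$, and for every $F\in\R^{d\times d}$,
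\[
\E\langle SS^\top-I,F\rangle^2=\frac1{m_0}\sum_{i<j}(F_{ij}+F_{ji})^2\le\frac2{m_0}\|F\|_F^2 .
\]
\end{fact}

\section{The Hard Instance}\label{sec:instance}

Appendix~\ref{sub:def} defines the instance and bounds its condition number. Appendix~\ref{sub:red} extracts a prediction from any valid output.

\subsection{Definition and Conditioning}\label{sub:def}

For $p\in\{1,2\}$, define a set $\Lambda$, weights $w\in\R^\Lambda$ and a function $\psi$ by
\begin{align*}
p=1:&\quad\Lambda=\{-1,1\},&w&=(-1,1),&\psi&=\sinh;\\
p=2:&\quad\Lambda=\{-1,0,1\},&w&=(1,-2,1),&\psi&=\cosh-1 .
\end{align*}
In both cases $\sum_sw_s=0$, and
\begin{align}\label{eq:stencil}
\sum_{s\in\Lambda}w_se^{ss'\theta}=2(s')^p\psi(\theta)\qquad\text{for all }s'\in\Lambda,\ \theta\in\R .
\end{align}

\begin{definition}\label{def:instance}
Let $h$ be the largest power of two with $6h\le n$. Let $k\le h$ be a power of two, and let $\pi:[h]\to[k]$ take each value $h/k$ times. Fix $\omega\in\{\pm1\}^{h\times k}$ and $\sigma\in(0,1/2]$. For $u\in[n]$ put $g_u:=\frac12(e_u,v_u)\in\R^n\times\R^k$, where
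\[
v_i:=\omega_i/\sqrt k\ \ (i\in[h]),\qquad v_{h+j}:=e_{\pi(j)}\ \ (j\in[h]),\qquad v_u:=0\ \ (u>2h).
\]
Let $Z\in\R^{2h\times D}$ have independent $N(0,1/D)$ entries. Put $\sigma_u:=1/2$ for $u\le h$ and $\sigma_u:=\sigma$ for $h<u\le2h$. For $u\in[2h]$, group $u$ consists of the rows
\[
a_{u,s}:=(g_u,\ s\sigma_uZ_u),\qquad s\in\Lambda .
\]
The remaining rows are \emph{padding rows} $(g_u,0)$, $u=2h+1,2h+2,\dots$, each forming its own group. Zero columns are added to reach any $d\ge D+2n$. Set $b_{u,s}:=w_s$ for $h<u\le2h$, and let $b$ vanish elsewhere.
\end{definition}

We write
\[
H:=ZZ^\top=\begin{bmatrix}H_{11}&Y\\Y^\top&H_{22}\end{bmatrix},\qquad\Phi_{uv}:=e^{\langle g_u,g_v\rangle},\qquad W_{ij}:=\Phi_{i,h+j},\qquad R_{ij}:=\omega_{i,\pi(j)},
\]
where $Y,W,R\in\R^{h\times h}$. Since $R_{ij}=\pm1$,
\begin{align}\label{eq:W}
W=\cosh\Big(\frac1{4\sqrt k}\Big)\one\one^\top+\sinh\Big(\frac1{4\sqrt k}\Big)R .
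\end{align}

\begin{lemma}\label{lem:valid}
There is an absolute constant $c_0>0$ such that, whenever $\|H-I\|\le0.01$, the rows of $A$ have norm at most $1$ and $c_0\sigma^{2p}I\preceq G\preceq enI$.
\end{lemma}
\begin{proof}
Every squared row norm is at most $1/2+1.01/4<1$, so $\|G\|\le\tr(G)\le en$.

Write $G=\bar\Phi\circ F$, where $\bar\Phi$ repeats $\Phi_{uv}$ over all rows of groups $u$ and $v$, and $F\succeq0$ is the attention kernel of the second components of the rows. We have $\Phi\succeq(\langle g_u,g_v\rangle)_{u,v}\succeq I/4$. So $\bar\Phi$ dominates $1/4$ times the block diagonal matrix with an all-ones block for each group. By Fact~\ref{fac:schur}, $G$ dominates $1/4$ times the block diagonal part of $F$.

The block of a padding row is $1$. For $u\le2h$, put $\tau=\sigma_u^2H_{uu}\in[\sigma^2/2,1]$ and $\chi_l=(s^l)_{s\in\Lambda}$. The block is
\[
\sum_{l\ge0}\frac{\tau^l}{l!}\chi_l\chi_l^\top\succeq\frac{\tau^p}2\sum_{l=0}^p\chi_l\chi_l^\top .
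\]
The vectors $\chi_0,\dots,\chi_p$ are a fixed basis of $\R^\Lambda$, which proves the claim.
\end{proof}

From now on we set
\begin{align}\label{eq:sigma}
\sigma^{2p}:=\frac{en}{c_0\kappa^2}.
\end{align}
Then $\sigma\le1/2$ because $\kappa^2\ge Cn$. When $\|H-I\|\le0.01$, we have $\lambda_{\min}(G)\ge en/\kappa^2$, and $(A,b)$ is a valid input to the conditioned problem.

\subsection{From a Solution to a Prediction}\label{sub:red}

\begin{lemma}\label{lem:reduction}
There are vectors $\nu=\nu(x)\in\R^h$ and $y=y(x,H_{11})\in\R^h$ such that, if $\|H-I\|\le0.01$ and $\|Gx-b\|_2\le\epsilon\|b\|_2$, then
\begin{align}
\|\nu-\one\|_2&\le\sqrt h/5,\label{eq:nu}\\
\|(W\circ Y^{\circ p})\nu-y\|_2&\le8\epsilon\sigma^p\sqrt h+2\sqrt h\,\|Y^{\circ(p+2)}\|_F.\label{eq:predict}
\end{align}
\end{lemma}
\begin{proof}
For $u,v\in[2h]$ put $\mu_u:=2\|w\|_2^{-2}\sum_ss^px_{u,s}$ and $\Psi_{uv}:=\Phi_{uv}\psi(\sigma_u\sigma_vH_{uv})$. By Eq.~\eqref{eq:stencil},
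\[
\sum_sw_s(Gx)_{u,s}=\|w\|_2^2(\Psi\mu)_u .
\]
Padding rows contribute nothing because $\sum_sw_s=0$. Since $\|b\|_2=\|w\|_2\sqrt h$, Cauchy--Schwarz in each group gives
\begin{align}\label{eq:reduced}
\|\Psi\mu-(0,\one)\|_2\le\epsilon\sqrt h .
\end{align}
Split $\mu=(\mu^{(1)},\mu^{(2)})$ into halves. With $\alpha:=e^{1/2}\psi(\sigma^2)$ and $\alpha':=(\sigma/2)^p/p!$, define
\[
\nu:=\alpha\mu^{(2)},\qquad y:=-(\alpha/\alpha')\Psi_{11}\mu^{(1)},
\]
where $\Psi_{11}$ is the upper left $h\times h$ block.

{\bf Proof of Eq.~\eqref{eq:nu}.}
Let $\Psi_0$ be the value of $\Psi$ at $H=I$. It is diagonal, its second block is $\alpha I$, and $\Psi_0\succeq\alpha I$. By Fact~\ref{fac:schur}, $\Psi$ lies between its values at $H=0.99I$ and $H=1.01I$. Also $\tau\psi'(\tau)/\psi(\tau)\le2.1$ for $0<\tau\le0.26$. Hence $\Psi=\Psi_0^{1/2}(I+E)\Psi_0^{1/2}$ with $\|E\|\le0.03$, and
\[
\Psi_0\mu=\Psi\mu+\Psi_0^{1/2}\big((I+E)^{-1}-I\big)\Psi_0^{-1/2}\Psi\mu .
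\]
The second half of the left side is $\nu$. Using Eq.~\eqref{eq:reduced} and $\epsilon<0.1$, we get
\[
\|\nu-\one\|_2\le0.1\sqrt h+\alpha^{1/2}\cdot0.031\cdot\alpha^{-1/2}\cdot1.1\sqrt h\le\sqrt h/5 .
\]

{\bf Proof of Eq.~\eqref{eq:predict}.}
Multiply the first half of Eq.~\eqref{eq:reduced} by $\alpha/\alpha'\le8\sigma^p$. This gives
\[
\|(W\circ\psi(\sigma Y/2))\nu/\alpha'-y\|_2\le8\epsilon\sigma^p\sqrt h .
\]
For $|z|\le1$, the Taylor series gives $|\psi(\sigma z/2)/\alpha'-z^p|\le|z|^{p+2}$. The claim follows from $W_{ij}\le e^{1/4}$ and $\|\nu\|_2\le1.2\sqrt h$.
\end{proof}

\section{What the Algorithm Does Not Learn}\label{sec:hidden}

Appendix~\ref{sub:line} shows that $Y$ stays random in every unmeasured direction. Appendix~\ref{sub:rigid} shows that small circuits leave the relevant directions unmeasured.

The matrix $B$ is an affine function of $H$, and its linear part does not depend on $\omega$. Given a collection of measurements of $B$, we let $\cN\subseteq\R^{h\times h}$ be the subspace of all $\Delta$ such that replacing $Y$ by $Y+\Delta$ changes none of them.

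\subsection{Anti-Concentration Along Unmeasured Lines}\label{sub:line}

Fix the coins of the algorithm, and let $D\ge2m$. The sketch depends on $Z$ only through $ZS'$ for a fixed $S'\in\R^{D\times m}$. Multiplying $Z$ on the right by an orthogonal matrix changes neither its law nor $H$. We may therefore assume that the sketch is a function of the first $m$ columns of $Z$.

For $324h\le L\le D/2$, the \emph{$L$-view} consists of the first $D-L$ columns of $Z$, the blocks $H_{11}$ and $H_{22}$, and the answers to all measurements. It determines $x,\nu,y$ and $\cN$. If $Z'$ denotes the last $L$ columns of $Z$, put $X_L:=(D/L)Z'Z'^\top$. Let $\cE_L$ be the event $\|X_L-I\|\le9\sqrt{h/L}$. It implies $X_L\succeq I/2$, and it fails with probability at most $2e^{-h}$ by Fact~\ref{fac:wishart}.

\begin{lemma}\label{lem:line}
Let a matrix $\Delta\in\cN$ with $\|\Delta\|_F=1$ and a Borel set $\mathcal B\subseteq\R^{h\times h}$ be determined by the $L$-view. Suppose every line parallel to $\Delta$ meets $\mathcal B$ in a set of length at most $\ell$. Then, almost surely,
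\[
\Pr[Y\in\mathcal B\text{ and }\cE_L\mid L\text{-view}]\le4\ell D/\sqrt L .
\]
\end{lemma}
\begin{proof}
{\bf Conditional law.}
Given the first $D-L$ columns, the rest of the view is an adaptive sequence of linear measurements of $X_L$. Each one is fixed by the earlier answers. By induction and Fubini's theorem, the conditional law of $X_L$ is the density of Fact~\ref{fac:wishart}, restricted to the affine space consistent with the answers and normalized. This space is invariant under adding multiples of
\[
\wh\Delta:=\begin{bmatrix}0&\Delta\\\Delta^\top&0\end{bmatrix}.
\]
Condition further on the line $\{X_0+\tau\wh\Delta:\tau\in\R\}$ that contains $X_L$, and let $f$ be the density of $\tau$.

{\bf Density bound.}
Suppose $X=X_0+\tau\wh\Delta\succeq I/2$, and let $0\le u\le1/(4\sqrt L)$. The matrix $E=uX^{-1/2}\wh\Delta X^{-1/2}$ has $\|E\|_F^2\le8u^2\le1/(2L)$, so $X\pm u\wh\Delta\succ0$. We have
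\[
\frac{f(\tau+u)f(\tau-u)}{f(\tau)^2}=\det(I-E^2)^{(L-2h-1)/2}\ge\Big(1-\frac1{2L}\Big)^{L/2}\ge\frac34,
\]
where the first step holds because the trace terms cancel, the second step uses $\det(I-E^2)\ge1-\|E\|_F^2$, and the last step is Bernoulli's inequality. Hence $f(\tau+u)+f(\tau-u)\ge f(\tau)$. Integrating over $u$ gives $f(\tau)\le4\sqrt L$.

As $\tau$ varies, $Y$ moves in direction $\Delta$ at speed $L/D$. So the set of $\tau$ with $Y\in\mathcal B$ has length at most $\ell D/L$, and the lemma follows.
\end{proof}

\subsection{One Sign Matrix for All Small Circuits}\label{sub:rigid}

\begin{lemma}\label{lem:rigid}
There is an absolute constant $C_1$ such that the following holds for large $n$, $1\le t<n$ and $C_1t\log n\le k\le h$. There is $\omega\in\{\pm1\}^{h\times k}$ such that, for every circuit of size at most $n(t+1)$, at least $h/2$ indices $i$ satisfy
\[
\|\mathsf P_{\cN}(e_iR_i^\top)\|_F\ge0.7\sqrt h .
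\]
\end{lemma}
\begin{proof}
Put $N=n(t+1)\le n^2$ and $U_i=e_iR_i^\top/\sqrt h$, so that $\|U_i\|_F=1$. To a circuit we attach the projection $\mathsf M=I-\mathsf P_{\cN}$ on $\R^{h^2}$, which has rank at most $N$ and does not depend on $\omega$. It suffices to obtain $\sum_i\langle U_i,\mathsf MU_i\rangle\le h/4$ for every circuit. Then half of the terms are at most $1/2$, and $\sqrt{1/2}>0.7$.

{\bf Step 1: a net of projections.}
Pad the circuit to size $N$ with instructions of degree one. There are at most $(2(n+N)^2)^N$ ways to choose the type and operands of every instruction. There are at most $2^N$ ways to choose values whose functionals on $Y$ form a basis of $\cN^\perp$. Fix these choices, and let $\theta\in\R^{2N}$ list the constants.

By induction, the coefficients of the $j$-th computed value are polynomials in $\theta$. Their degree is at most $j$ if the value has degree one, and at most $2j$ otherwise. So the chosen functionals are the columns of a matrix $F(\theta)$ with entries of degree at most $2N$. Every entry of $\mathsf M=F(F^\top F)^{-1}F^\top$ has the form $f_{ab}(\theta)/f_0(\theta)$, where $f_0=\det(F^\top F)>0$ and both polynomials have degree at most $4N^2$.

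Consider the polynomials $f_{ab}-\frac z{8h^2}f_0$ for all $a,b\in[h^2]$ and all integers $|z|\le8h^2$. Two circuits with the same sign pattern have projections within $1/(8h^2)$ in every entry, and hence within $1/8$ in spectral norm. Keep one projection for each pattern that occurs. By Fact~\ref{fac:warren}, this gives a set of $\exp(O(N\log n))$ projections of rank at most $N$ that approximates every $\mathsf M$ within $1/8$.

{\bf Step 2: one projection.}
Fix $\mathsf M$ in this set, and draw $\omega$ uniformly. The matrices $V_{i,a}=\sqrt{k/h}\sum_{j:\pi(j)=a}e_ie_j^\top$ are orthonormal, and $U_i=k^{-1/2}\sum_a\omega_{i,a}V_{i,a}$. Hence $\langle U_i,\mathsf MU_i\rangle=\omega_i^\top J_i\omega_i/k$, where $0\preceq J_i\preceq I$ and $\sum_i\tr(J_i)\le N$. For a standard Gaussian vector $g$,
\[
\E_\omega e^{\omega_i^\top J_i\omega_i/4}=\E_g\E_\omega e^{g^\top J_i^{1/2}\omega_i/\sqrt2}\le\E_ge^{g^\top J_ig/4}=\det(I-J_i/2)^{-1/2}\le e^{\tr(J_i)/2},
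\]
where the first and third steps are Gaussian integrals, the second step uses $\cosh z\le e^{z^2/2}$, and the last step uses $J_i\preceq I$. The rows of $\omega$ are independent, so
\[
\Pr\Big[\sum_i\langle U_i,\mathsf MU_i\rangle\ge h/8\Big]\le e^{N/2-hk/32}.
\]

{\bf Step 3: union bound.}
We have $hk\ge C_1N\log n/24$, because $h>n/12$ and $t\ge(t+1)/2$. For large $C_1$, some $\omega$ makes the sum less than $h/8$ on the whole net. For an arbitrary circuit, the sum is then at most $h/8+h/8$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

Both parts of Theorem~\ref{thm:lower} start in the same way. Take $D=C_0(m+n)$, where $C_0$ is a large even integer. The constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ below do not depend on $C_0$ until it is fixed, and $C$ is chosen last.

Choose $p,k,\omega$ as specified in each part, and draw the instance of Definition~\ref{def:instance}. By Fact~\ref{fac:wishart}, $\|H-I\|\le0.01$ with probability at least $0.99$. By averaging, we can fix the coins so that, with probability at least $0.49$, this holds and the output is correct. Given $Z_{h+j}$, the entry $Y_{ij}$ is Gaussian with variance $\|Z_{h+j}\|_2^2/D$. Hence $\E\|Y^{\circ(p+2)}\|_F^2=O(h^2D^{-p-2})$. By Markov's inequality and Lemma~\ref{lem:reduction}, there is an event $\cG$ of probability at least $0.45$ on which $\cE_{D/2}$ and Eq.~\eqref{eq:nu} hold, and
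\begin{align}\label{eq:good}
\|(W\circ Y^{\circ p})\nu-y\|_2\le8\epsilon\sigma^p\sqrt h+O(h^{3/2}D^{-1-p/2}).
\end{align}
Whether Eq.~\eqref{eq:nu} holds is determined by the view. Below we consider only views for which it holds. We put $\zeta:=10^{-4}$.

\subsection{Passes}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
Take $p=1$, and write $f_i(Y):=((W\circ Y)\nu)_i$.

{\bf Step 1: unmeasured directions.}
We claim that there are $h/2$ indices $i$ and unit matrices $\Delta_i\in\cN$, all determined by the view, with
\begin{align}\label{eq:slope}
f_i(\Delta_i)\ge\tfrac18\sqrt{h/k}.
\end{align}
If $t=0$, take $k=1$ and $\omega=\one$. Then $\cN=\R^{h\times h}$, and $\Delta_i=e_i\nu^\top/\|\nu\|_2$ works for every $i$.

If $t\ge1$, let $k$ be the least power of two with $k\ge C_1t\log n$. Then $k\le h$ by the bound on $t$. Take $\omega$ from Lemma~\ref{lem:rigid}. After the algorithm has chosen $x$, append one more pass that returns $Y\nu$. Since $(a_{u,1}-a_{u,-1})/(2\sigma_u)=(0,Z_u)$, this pass has size at most $4h\le n$. All passes of an execution together form one circuit of size at most $n(t+1)$. Lemma~\ref{lem:rigid} covers every such circuit, so it applies however the passes were chosen. For the $h/2$ indices it provides, Eq.~\eqref{eq:nu} gives
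\[
\|\mathsf P_{\cN}(e_i(R_i\circ\nu)^\top)\|_F\ge0.7\sqrt h-\|\nu-\one\|_2\ge\sqrt h/2 .
\]
Let $\Delta_i$ be the unit matrix along this projection. The appended pass ensures $\Delta_i\nu=0$. By Eq.~\eqref{eq:W},
\[
f_i(\Delta_i)=\sinh\Big(\frac1{4\sqrt k}\Big)\langle\Delta_i,e_i(R_i\circ\nu)^\top\rangle\ge\tfrac18\sqrt{h/k}.
\]

{\bf Step 2: many predictions fail.}
Call one of these indices \emph{accurate} if $|f_i(Y)-y_i|\le\zeta\sqrt{h/(kD)}$. By Eq.~\eqref{eq:slope}, this condition defines a set of length at most $16\zeta/\sqrt D$ on every line parallel to $\Delta_i$. By Lemma~\ref{lem:line} with $L=D/2$, the conditional probability that $i$ is accurate and $\cE_{D/2}$ holds is at most $64\sqrt2\zeta<0.01$. By Markov's inequality, the probability that $\cG$ holds and at least $h/4$ indices are accurate is at most $0.02$.

{\bf Step 3: conclusion.}
So some outcome in $\cG$ has at least $h/4$ inaccurate indices. For this outcome, Eq.~\eqref{eq:good} gives
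\[
\frac{\zeta h}{2\sqrt{kD}}\le8\epsilon\sigma\sqrt h+O(h^{3/2}D^{-3/2}).
\]
The ratio of the last term to the left side is $O(\sqrt{hk}/D)=O(1/C_0)$, which is at most $1/2$ for large $C_0$. Therefore $kD=\Omega(h/(\epsilon\sigma)^2)=\Omega(\kappa^2/\epsilon^2)$ by Eq.~\eqref{eq:sigma}. Finally, $k=O(1+t\log n)$ and $D=C_0(m+n)$.
\end{proof}

\subsection{Arbitrary Measurements}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Take $p=2$, $k=1$ and $\omega=\one$, so that $W=e^{1/4}\one\one^\top$. The codimension of $\cN$ is at most $N\le h^2/100$. Put $y':=e^{-1/4}y$ and
\[
f_i(Y):=\sum_j\nu_jY_{ij}^2,\qquad\Gamma_i(Y):=e_i(\nu\circ Y_i)^\top=\tfrac12\nabla f_i(Y),\qquad a:=\frac\zeta{32}\sqrt{\frac hD}.
\]

{\bf Step 1: the gradients have large unmeasured parts.}
Define the linear map $T_iv:=\mathsf P_{\cN}(e_iv^\top)$ on $\R^h$, and put $J_i:=I-T_i^\top T_i\succeq0$. Then $\sum_i\tr(J_i)$ is the codimension of $\cN$. So we can select $h/2$ rows $i$ with $\tr(J_i)\le h/50$.

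For a selected row, at most $0.03h$ eigenvalues of $J_i$ exceed $3/4$. By Eq.~\eqref{eq:nu}, at most $0.16h$ entries of $\nu$ are below $1/2$. Hence $\|T_i\diag(\nu)v\|_F\ge\|v\|_2/4$ on a subspace of dimension at least $0.81h$. So $T_i\diag(\nu)$ has at least $0.81h$ singular values that are at least $1/4$. At most $0.03h$ of the corresponding right singular vectors satisfy $v^\top J_iv>3/4$. Choose $h/2$ of the others, and call them $v_{i,l}$. They are determined by the view, and
\begin{align}\label{eq:grad}
\|T_iv_{i,l}\|_F\ge\frac12,\qquad\|\mathsf P_{\cN}\Gamma_i(Y)\|_F^2=\|T_i\diag(\nu)Y_i\|_F^2\ge\frac1{16}\sum_l\langle v_{i,l},Y_i\rangle^2 .
\end{align}

Call a pair $(i,l)$ \emph{small} if $|\langle v_{i,l},Y_i\rangle|\le\zeta/\sqrt D$. On lines parallel to $T_iv_{i,l}\in\cN$, this condition defines a set of length at most $4\zeta/\sqrt D$. By Lemma~\ref{lem:line} with $L=D/2$, the conditional probability that the pair is small and $\cE_{D/2}$ holds is at most $23\zeta$. There are $h^2/4$ pairs. After discarding from $\cG$ an event of probability at most $0.02$, fewer than $h^2/32$ pairs are small. Then at least $3h/8$ selected rows have at most $h/4$ small pairs. By Eq.~\eqref{eq:grad}, these rows satisfy
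\begin{align}\label{eq:large}
\|\mathsf P_{\cN}\Gamma_i(Y)\|_F\ge4a .
\end{align}

{\bf Step 2: revealing the gradients.}
Let $L=\lfloor\rho D\rfloor$ for a small absolute constant $\rho$. We choose $C_0$ after $\rho$, so that $L\ge324h$. Pass to the $L$-view. The algorithm is unchanged, and so are $\cN,\nu$ and $y$. Write $Y=\bar Y+Y'$, where $Y'$ is the contribution of the last $L$ columns. Then $\bar Y$ is determined by the $L$-view.

Discard the complement of $\cE_L$, which has probability at most $0.01$. Then $\|Y'\|\le9\sqrt{hL}/D$, and
\[
\sum_i\|\Gamma_i(Y')\|_F^2=\|Y'\diag(\nu)\|_F^2\le\|Y'\|^2\|\nu\|_2^2\le\frac{117\rho h^2}D\le\frac h8a^2,
\]
where the third step uses $\|\nu\|_2\le1.2\sqrt h$ and the last step fixes $\rho$. So at most $h/8$ rows have $\|\Gamma_i(Y')\|_F>a$. By Eq.~\eqref{eq:large}, at least $h/4$ rows satisfy
\begin{align}\label{eq:two}
\|\mathsf P_{\cN}\Gamma_i(\bar Y)\|_F\ge3a\qquad\text{and}\qquad\|\Gamma_i(Y-\bar Y)\|_F\le a .
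\end{align}

{\bf Step 3: many predictions fail.}
The first condition in Eq.~\eqref{eq:two} is determined by the $L$-view. When it holds, let $\Delta_i$ be the unit matrix along $\mathsf P_{\cN}\Gamma_i(\bar Y)$. The second condition defines a convex set of matrices $Y$. On this set, the derivative of $f_i$ in direction $\Delta_i$ is at least $2(3a-a)=4a$. Put
\[
\xi:=\frac{a\sqrt L}{1000D}=\Omega\Big(\frac{\sqrt h}D\Big).
\]
The part of the convex set where $|f_i(Y)-y_i'|\le\xi$ has length at most $\xi/(2a)$ on every line parallel to $\Delta_i$. By Lemma~\ref{lem:line}, the probability that Eq.~\eqref{eq:two}, $\cE_L$ and $|f_i(Y)-y'_i|\le\xi$ all hold is at most $0.002$. After discarding an event of probability at most $0.02$, this happens for at most $h/8$ rows.

{\bf Step 4: conclusion.}
We have discarded probability at most $0.05$. So some outcome in $\cG$ has at least $h/8$ rows with $|f_i(Y)-y_i'|>\xi$. For this outcome, Eq.~\eqref{eq:good} gives
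\[
\Omega(h/D)\le8\epsilon\sigma^2\sqrt h+O(h^{3/2}D^{-2}).
\]
For large $C_0$, the last term is at most half of the left side. Hence $D=\Omega(\sqrt h/(\epsilon\sigma^2))=\Omega(\kappa/\epsilon)$ by Eq.~\eqref{eq:sigma}.
\end{proof}

\subsection{The Norm-Constrained Problem}

\begin{proof}[Proof of Corollary~\ref{cor:K}]
Let $n'=\lceil C\rceil$. Let $(A',b')$ be a valid hard input from the case $t=0$ above, with $n'$ rows and $\kappa^2=K$. Its kernel $G'$ has $\lambda_{\min}(G')\ge en'/K$. It has a padding row, since $4h<n'$. Repeat each row and its response $r=\lfloor n/n'\rfloor$ times, and add copies of one padding row to reach $n$ rows. The resulting $(A,b)$ has $\|b\|_2=\sqrt r\|b'\|_2$.

Divide each entry of $G'^{-1}b'$ equally among the copies of its row. This gives an exact solution of $Gz=b$ with
\[
\|z\|_2\le\frac{K\|b'\|_2}{en'\sqrt r}=\frac{K\|b\|_2}{ern'}\le\frac Kn\|b\|_2,
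\]
where the last step uses $rn'\ge n/2$. So $\OPT_K(b)=0$. Given a correct output $x$, sum its entries over the copies of each row to obtain $x'$. Then
\[
r\|G'x'-b'\|_2^2\le\|Gx-b\|_2^2\le\epsilon^2r\|b'\|_2^2 .
\]
Since $A'S$ determines $AS$, we have an $(m,0)$-pass algorithm for the hard inputs with $n'$ rows. The proof of Theorem~\ref{thm:lower}(a) uses only these inputs, so $m+n'\ge K/(C\epsilon^2)$. The claim follows for large $C'$.
\end{proof}

\section{Upper Bounds}\label{sec:upper}

We use the parameters of Algorithm~\ref{alg:main}, so $q$ and $k_*$ are $O(\log(K/\epsilon))$. Put
\[
Q:=\sum_{l=0}^qB^{\circ l}/l!,\qquad M:=Q+\lambda I,\qquad x_\lambda:=M^{-1}b .
\]
Each $B^{\circ l}$ is positive semidefinite with trace at most $n$. Hence $\tr(Q)\le en$ and $0\preceq G-Q\preceq(\epsilon\lambda/40)I$.

\subsection{The Preconditioner}

\begin{lemma}\label{lem:precond}
Let $S_0$ be a sparse embedding with $\wt O(\min\{n,K/\epsilon\})$ columns. With probability at least $0.95$, we have $\frac23M\preceq P\preceq\frac43M$.
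\end{lemma}
\begin{proof}
Put $\wh B=AS_0S_0^\top A^\top$ and $\gamma=1/(6q)$. The matrix $(B+\lambda I)^{-1/2}A$ has norm at most $1$ and squared Frobenius norm at most $\min\{n,n/\lambda\}$. Apply Fact~\ref{fac:amm} with accuracy $\gamma/2$ to this matrix and to each row of $A$. With probability at least $0.95$,
\[
\pm(\wh B-B)\preceq\gamma(B+\lambda I)\qquad\text{and}\qquad\wh B_{ii}\le1+\gamma\ \text{ for all }i .
\]
We show by induction that $\pm(\wh B^{\circ l}-B^{\circ l})\preceq\delta_l(B^{\circ l}+\lambda I)$, where $\delta_0=0$ and $\delta_{l+1}=(1+2\gamma)\delta_l+\gamma$. Write
\[
\wh B^{\circ(l+1)}-B^{\circ(l+1)}=(\wh B-B)\circ B^{\circ l}+\wh B\circ(\wh B^{\circ l}-B^{\circ l}).
\]
By Fact~\ref{fac:schur}, the first term, with either sign, is at most $\gamma(B^{\circ(l+1)}+\lambda I)$. The second, with either sign, is at most
\[
\delta_l\big(\wh B\circ B^{\circ l}+(1+\gamma)\lambda I\big)\preceq\delta_l(1+2\gamma)(B^{\circ(l+1)}+\lambda I).
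\]
This completes the induction. For $l\le q$ we have $\delta_l=((1+2\gamma)^l-1)/2\le2l\gamma$. Summing with weights $1/l!$ gives $\pm(P-M)\preceq2q\gamma Q+2e\gamma\lambda I\preceq M/3$.
\end{proof}

We condition on this event for the rest of the section.

\subsection{Variance of One Residual}

Fix a round and its current vector $x$. Let $\Pi$ be the orthogonal projection of $\R^d$ onto the complement of the column space of $A^\top V$. Then $TA=A(I-\Pi)$, and so
\[
\wh B_s=A(I+E_s)A^\top,\qquad E_s:=\Pi(S_{k,s}S_{k,s}^\top-I)\Pi .
\]
Each $S_{k,s}$ is a CountSketch with $m_0\ge2q$ columns, independent of $x$ and $\Pi$. Define
\[
\vartheta:=\|\Pi A^\top\diag(x)M\diag(x)A\Pi\| .
\]

\begin{lemma}\label{lem:deflate}
Let $r\ge1$, and let $\Omega$ have $O(r+\log(1/\delta))$ columns. With probability at least $1-\delta$, we have $\vartheta\le2(q+2)\|x\|_M^2/r$. If $V=0$, the same bound holds with $r=1$.
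\end{lemma}
\begin{proof}
Put $F=A^\top\diag(x)P^{1/2}$. Then $\vartheta\le\frac32\|\Pi F\|^2$. We have $M\circ B\preceq(q+1)G+\lambda I\preceq(q+2)M$, so
\[
\|F\|_F^2=x^\top(P\circ B)x\le\tfrac43(q+2)\|x\|_M^2 .
\]
This proves the case $V=0$. It remains to show $\|\Pi F\|^2\le\tau:=\|F\|_F^2/r$, and we may assume $\tau>0$. The matrix $(FF^\top+\tau I)^{-1/2}F$ has norm at most $1$ and squared Frobenius norm at most $r$. Fact~\ref{fac:amm} with $\gamma=1/4$ gives
\[
FF^\top-F\Omega\Omega^\top F^\top\preceq\tfrac12(FF^\top+\tau I).
\]
Multiply by $\Pi$ on both sides. Since $\Pi F\Omega=\Pi A^\top V=0$, we get $\Pi FF^\top\Pi\preceq\tau I$.
\end{proof}

\begin{lemma}\label{lem:variance}
Condition on $x$ and $\Pi$.
\begin{enumerate}
\item The vector $y$ of Line~\ref{line:y} has mean $Qx$ and covariance at most
\[
\big(2q\vartheta/m_0+4q^2\|x\|_M^2/m_0^2\big)\,Q .
\]
\item Let $V=0$, and define
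\[
y^+:=y+\sum_{l=1}^q\frac1{l!}\sum_{s=1}^l\big((B-\wh B_s)\circ\wh B_{l,-s}\big)x,
\]
where $\wh B_{l,-s}$ is the entrywise product of the $\wh B_{s'}$ with $s'\in[l]\setminus\{s\}$. Then $y^+$ can be computed from $n$ measurements. It has mean $Qx$ and covariance at most $(4q^4\|x\|_M^2/m_0^2)\,Q$.
\end{enumerate}
\end{lemma}
\begin{proof}
{\bf Proof of Part 1.}
Fix $z\in\R^n$, and put $f_l=\sum_ix_ia_i^{\otimes l}$ and $g_l=\sum_iz_ia_i^{\otimes l}$. For $J\subseteq[l]$, let $E_J$ act as $E_s$ on each tensor factor $s\in J$, and as the identity on the others. Then
\begin{align}\label{eq:expand}
z^\top(\wh B_1\circ\cdots\circ\wh B_l)x=\sum_{J\subseteq[l]}\langle g_l,E_Jf_l\rangle .
\end{align}
The term $J=\emptyset$ equals $z^\top B^{\circ l}x$. The other terms have mean zero and are pairwise uncorrelated, because the $E_s$ are independent and centered.

Flatten $f_l$ and $g_l$ into matrices $\mathsf F$ and $\mathsf G$ whose rows are indexed by the factors in $J$. Then
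\[
\langle g_l,E_Jf_l\rangle=\Big\langle\bigotimes_{s\in J}(S_{k,s}S_{k,s}^\top-I),\ \Pi^{\otimes|J|}\mathsf G\mathsf F^\top\Pi^{\otimes|J|}\Big\rangle .
\]
The second-moment operator of a tensor product of independent matrices is the tensor product of their second-moment operators. So Fact~\ref{fac:cs} gives
\[
\E\langle g_l,E_Jf_l\rangle^2\le(2/m_0)^{|J|}\,\|g_l\|_2^2\,\|\Pi^{\otimes|J|}\mathsf F\|^2 .
\]
If $|J|=1$, then $\mathsf F\mathsf F^\top=A^\top\diag(x)B^{\circ(l-1)}\diag(x)A$, and the last factor is at most $(l-1)!\,\vartheta$. In every case it is at most $\|f_l\|_2^2$. Also $\sum_{j\ge2}\binom lj(2/m_0)^j\le4q^2/m_0^2$, since $2l\le m_0$. Hence the variance of Eq.~\eqref{eq:expand} is at most $\|g_l\|_2^2v_l$, where
\[
v_l:=2\,l!\,\vartheta/m_0+4q^2\|f_l\|_2^2/m_0^2 .
\]
Therefore
\[
\mathrm{Var}(z^\top y)\le\Big(\sum_{l=1}^q\frac{\|g_l\|_2\sqrt{v_l}}{l!}\Big)^2\le\sum_{l=1}^q\frac{\|g_l\|_2^2}{l!}\cdot\sum_{l=1}^q\frac{v_l}{l!}\le z^\top Qz\cdot\Big(\frac{2q\vartheta}{m_0}+\frac{4q^2\|x\|_M^2}{m_0^2}\Big),
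\]
where the first step is Minkowski's inequality, the second step is Cauchy--Schwarz, and the last step uses $\|g_l\|_2^2=z^\top B^{\circ l}z$ and $\|f_l\|_2^2=x^\top B^{\circ l}x$.

{\bf Proof of Part 2.}
Given the sketches, each coordinate of $y^+$ is an affine function of $B$, so it costs one measurement. The $s$-th correction subtracts from Eq.~\eqref{eq:expand} all terms with $s\in J$. The term indexed by $J$ thus has coefficient $1-|J|$. The singletons vanish, and the other second moments grow by a factor of at most $q^2$. The calculation of Part 1 gives the claim.
\end{proof}

\subsection{The Iteration}

\begin{lemma}\label{lem:iterate}
Suppose that in every round, given the past, the estimate of $Qx$ is unbiased and has covariance at most $\eta\|x\|_M^2Q$. Then the output satisfies
\[
\E\|x\|_M^2\le4\|x_\lambda\|_M^2\qquad\text{and}\qquad\E\|Q(x-x_\lambda)\|_2^2\le13e\,\eta n\|x_\lambda\|_M^2 .
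\]
\end{lemma}
\begin{proof}
Let $x_k$ be the iterate after $k$ rounds, and let $\xi_k$ be the error in the estimate of $Qx_k$. Put $u_k=M^{1/2}(x_k-x_\lambda)$, $\Sigma_k=\E u_ku_k^\top$, $\varrho=\|x_\lambda\|_M^2$ and $J=M^{1/2}P^{-1}M^{1/2}$. Then $\|I-J\|\le1/2$, $\|J\|\le3/2$ and $u_{k+1}=(I-J)u_k-JM^{-1/2}\xi_k$. The cross terms have mean zero, so
\begin{align}\label{eq:recursion}
\Sigma_{k+1}\preceq(I-J)\Sigma_k(I-J)+\eta\,\E\|x_k\|_M^2\cdot JM^{-1/2}QM^{-1/2}J .
\end{align}

We have $\eta\tr(M^{-1}Q)\le\eta en/\lambda\le1/12$ and $\tr(\Sigma_0)=\varrho$. If $\tr(\Sigma_k)\le\varrho$, then $\E\|x_k\|_M^2\le4\varrho$, and taking traces in Eq.~\eqref{eq:recursion} gives $\tr(\Sigma_{k+1})\le\varrho/4+9\varrho/12=\varrho$. The first claim follows by induction.

Taking spectral norms gives $\|\Sigma_{k+1}\|\le\|\Sigma_k\|/4+9\eta\varrho$. Hence $\|\Sigma_{k_*}\|\le(4^{-k_*}+12\eta)\varrho\le13\eta\varrho$. Finally,
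\[
\E\|Q(x-x_\lambda)\|_2^2\le\|\Sigma_{k_*}\|\tr(QM^{-1}Q)\le\|\Sigma_{k_*}\|\cdot en .\qedhere
\]
\end{proof}

\subsection{Main Result}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
{\bf Parameters for (a).}
Put $\delta=0.05/k_*$. If $t$ exceeds a large constant times $k_*\log(1/\delta)$, let $\Omega$ have $\lfloor t/(2k_*)\rfloor$ columns. The passes then have total size at most $nt$, and Lemma~\ref{lem:deflate} applies with $r=\Theta(t/k_*)$. Otherwise take $V=0$ and $r=1$, and make no pass. In both cases $1/r=\wt O(1/(t+1))$. By Lemma~\ref{lem:variance}, the choice
\[
m_0=O\Big(\frac{q^2}{\eta r}+\frac q{\sqrt\eta}\Big)
\]
meets the hypothesis of Lemma~\ref{lem:iterate} in every round where the bound of Lemma~\ref{lem:deflate} holds. For the analysis, replace $y$ by $Qx$ in any round where that bound fails. The modified process satisfies the hypothesis in all rounds, and it differs from the algorithm with probability at most $0.05$.

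{\bf Parameters for (b).}
Use $V=0$, the estimate $y^+$ and $m_0=O(q^2/\sqrt\eta)$. This takes $nk_*$ measurements and meets the same hypothesis.

In both cases, the sketch dimension is $qk_*m_0$ plus that of $S_0$, which is the stated bound.

{\bf Correctness.}
Assume $\|b\|_2=1$, and write $\OPT=\OPT_K(b)\le1$. We bound the ridge solution as in \cite{syz}. Let $z$ attain $\OPT$, and put $\bar r=Qz-b$. Then $\|\bar r\|_2\le\OPT+\epsilon^2/160$ and $x_\lambda=M^{-1}Qz-M^{-1}\bar r$. Hence
\begin{align*}
\lambda\|x_\lambda\|_2&\le\epsilon/4+\|\bar r\|_2,\\
\|x_\lambda\|_M&\le(z^\top Qz)^{1/2}+\lambda^{-1/2}\|\bar r\|_2\le2\sqrt{K/n}\,(1+\OPT/\sqrt\epsilon),
\end{align*}
where the last step uses $z^\top Qz\le(K/n)(1+\|\bar r\|_2)$. We also have $\|x_\lambda\|_M^2\le1/\lambda$. By Lemma~\ref{lem:iterate} and Markov's inequality, with probability at least $0.9$,
\[
\|Q(x-x_\lambda)\|_2\le(\epsilon+\sqrt\epsilon\OPT)/4\qquad\text{and}\qquad\|x\|_2\le\lambda^{-1/2}\|x\|_M\le9/\lambda .
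\]
Since $Qx_\lambda-b=-\lambda x_\lambda$, we obtain
\[
\|Gx-b\|_2\le\|(G-Q)x\|_2+\|Q(x-x_\lambda)\|_2+\lambda\|x_\lambda\|_2\le\epsilon+(1+\sqrt\epsilon)\OPT .
\]

{\bf Running time.}
In (a), the sparse sketches take $\wt O(nd+nm)$ time and the passes take $O(ndt)$ time. Forming the sketched Gram matrices takes $O(n^2m)$ time. All other steps take $\wt O(n^3)$ time.

{\bf Failure probability.}
The preconditioner, the range finder and Markov's inequality fail with total probability at most $0.05+0.05+0.1<1/3$.

{\bf The conditioned problem.}
Since $G\succeq\one\one^\top$, we have $\lambda_{\min}(G)\ge n/\kappa^2$. So $\OPT_K(b)=0$ for $K=\kappa^2$. In (a), the term $\kappa/\epsilon$ can be dropped, because $2\kappa/\epsilon\le(t+1)+\kappa^2/(\epsilon^2(t+1))$ and $t\le n$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{akk20} T.~D. Ahle, M.~Kapralov, J.~B.~T. Knudsen, R.~Pagh, A.~Velingker, D.~P. Woodruff and A.~Zandieh. Oblivious sketching of high-degree polynomial kernels. \emph{SODA}, 2020.
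\bibitem{afr85} N.~Alon, P.~Frankl and V.~R\"odl. Geometrical realization of set systems and probabilistic communication complexity. \emph{FOCS}, 1985.
\bibitem{acw17} H.~Avron, K.~L. Clarkson and D.~P. Woodruff. Faster kernel ridge regression using sketching and preconditioning. \emph{SIAM J. Matrix Anal. Appl.}, 2017.
\bibitem{bhsw20} M.~Braverman, E.~Hazan, M.~Simchowitz and B.~Woodworth. The gradient complexity of linear regression. \emph{COLT}, 2020.
\bibitem{cw13} K.~L. Clarkson and D.~P. Woodruff. Low rank approximation and regression in input sparsity time. \emph{STOC}, 2013.
\bibitem{cnw16} M.~B. Cohen, J.~Nelson and D.~P. Woodruff. Optimal approximate matrix product in terms of stable rank. \emph{ICALP}, 2016. arXiv:1507.02268.
\bibitem{dem26} M.~Derezi\'nski, E.~N. Epperly and R.~A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.
\bibitem{dorn26} Y.~Dorn, D.~Dvinskikh, T.~Loginov, O.~Osmanov, A.~Shestakov, N.~Tupitsa and A.~Gasnikov. Lower bounds for gradient-free convex optimization and convex-concave saddle-point problems. arXiv:2610.00345, 2026.
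\bibitem{hmt11} N.~Halko, P.-G. Martinsson and J.~A. Tropp. Finding structure with randomness. \emph{SIAM Review}, 2011.
\bibitem{kw22} P.~Kacham and D.~P. Woodruff. Sketching algorithms and lower bounds for ridge regression. \emph{ICML}, 2022.
\bibitem{m02} J.~Matou\v{s}ek. \emph{Lectures on Discrete Geometry}. Springer, 2002.
\bibitem{mmmw21} R.~A. Meyer, C.~Musco, C.~Musco and D.~P. Woodruff. Hutch++: Optimal stochastic trace estimation. \emph{SOSA}, 2021.
\bibitem{rt08} V.~Rokhlin and M.~Tygert. A fast randomized algorithm for overdetermined linear least-squares regression. \emph{PNAS}, 2008.
\bibitem{swyz21} Z.~Song, D.~P. Woodruff, Z.~Yu and L.~Zhang. Fast sketching of polynomial kernels of polynomial degree. \emph{ICML}, 2021.
\bibitem{syz} Z.~Song, J.~Yin and L.~Zhang. Solving attention kernel regression problem via pre-conditioner. \emph{AISTATS}, 2024. Statements refer to the corrected version of arXiv:2308.14304.
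\bibitem{v77} L.~G. Valiant. Graph-theoretic arguments in low-level complexity. \emph{MFCS}, 1977.
\bibitem{v12} R.~Vershynin. Introduction to the non-asymptotic analysis of random matrices. In \emph{Compressed Sensing}, Cambridge University Press, 2012.
\end{thebibliography}

\end{document}
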